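# Resonances and Mirror Eigenvalues in Stochastic Approximation Algorithms, With Application to Urn Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one trajectory of a stochastic approximation algorithm with steps of order $1/n$ determines the normalized Jacobian $\Gamma$ at its stable limit. The drift is smooth, the noise is nondegenerate with bounded moments, and no eigenvalue has real part $1/2$. We prove that a polynomial least squares estimator converges to an explicit matrix in which some eigenvalues $\lambda$ with $\operatorname{Re}\lambda<1/2$ are replaced by $1-\lambda$. Without resonances, none is replaced. For an affine drift with diagonalizable $\Gamma$, only the additive generators of these eigenvalues survive, once each. For Markov algorithms with such a drift and Gaussian or bounded increments, every estimator that is consistent in the nonresonant case makes the same error. For such algorithms in dimension two, with any smooth drift, we obtain a necessary and sufficient condition. We apply the results to urn models.

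## 1 Introduction

### 1.1 The Stochastic Approximation Algorithms

**Definition 1.** A stochastic approximation algorithm (SAA) is a sequence $(Z_n)_{n\ge1}$ in $\mathbb R^d$, adapted to a filtration $(\mathcal F_n)$, such that
$$Z_{n+1}=Z_n+\frac{X_{n+1}}{\gamma_n},\qquad X_{n+1}=h(Z_n)+Y_{n+1}+r_{n+1},\tag{1}$$
where $\gamma_n>0$ is $\mathcal F_n$-measurable and $(Y_n)$ is a martingale difference sequence.

Such recursions go back to Robbins and Monro [RM51]. If $Z_n\to\Theta$ and $\gamma_n/n\to\gamma$, their behaviour is governed by
$$\Gamma=-\gamma^{-1}\nabla h(\Theta).$$
Call an eigenvalue $\lambda$ *slow* if $0<\operatorname{Re}\lambda<1/2$ and *fast* if $\operatorname{Re}\lambda>1/2$. Fast eigenvalues give Gaussian fluctuations. A slow one adds a random term of order $n^{-\lambda}$; see Major and Révész [MR73] for $d=1$ and Zhang [Zha16] in general. The paper [LT] continues the expansion down to a Gaussian remainder, through powers $n^{-(\lambda_{i_1}+\dots+\lambda_{i_l})}$. For nonlinear $h$ it assumes that the real parts of the slow eigenvalues differ by a factor less than two.

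In dimension one, the variance of the Gaussian term has the form $\sigma^2/|2\lambda-1|$ in both regimes. It does not distinguish $\lambda$ from $1-\lambda$, and only the term $n^{-\lambda}$ does. In higher dimension this term can also come from another copy of $\lambda$, or from eigenvalues whose sum is $\lambda$. This suggests our question: *does a trajectory determine $\Gamma$, or even the number of its slow eigenvalues?*

### 1.2 Estimation From One Trajectory

In dimension one, Lai and Robbins [LR81] proved consistency of least squares slope estimates in stochastic approximation schemes. Bercu and Laulin [BL21] estimate the memory of the elephant random walk, a two-color urn, consistently in all regimes.

The closest work concerns linear vector autoregressions, where least squares is inconsistent if an explosive root has several independent eigenvectors [DST91, Nie08, PM13]. This is the linear analogue of the repeated-eigenvalue case below, and we borrow from these papers the use of a process built from future noise. The new points here are the nonlinear resonances, which act even on a simple spectrum, the limit for a general smooth drift, and an obstruction that applies to all estimators.

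We also use Carleman's linearization [Car32], the language of Poincaré–Dulac normal forms [Arn88], and the usual Bayesian comparison of a likelihood ratio with the prior mass of a shrinking set [CB90].

### 1.3 Main Assumptions

Fix $\Theta\in\mathbb R^d$ and put $\Omega_0=\{Z_n\to\Theta\}$.

**(A1)** $h$ is $C^\infty$ near $\Theta$ and $h(\Theta)=0$. For some constants $\gamma,\delta_0>0$, almost surely on $\Omega_0$, $\gamma_n=\gamma n+O(n^{1-\delta_0})$ and $r_n=O(1/n)$.

**(A2)** Every eigenvalue of $\Gamma$ is slow or fast.

**(A3)** For each $q\ge1$, $\mathbb E(|Y_{n+1}|^q\mid\mathcal F_n)$ is bounded by a constant. On $\Omega_0$, $\Sigma_n=\mathbb E(Y_{n+1}Y_{n+1}'\mid\mathcal F_n)$ tends almost surely to a deterministic positive definite matrix $\Sigma$.

Complex eigenvalues and Jordan blocks are allowed. An *estimator* is a sequence of measurable functions of $(Z_k,\gamma_k)_{k\le n}$. It is *consistent* for an algorithm if it tends to $\Gamma$ in probability on $\Omega_0$.

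### 1.4 Notations

A prime denotes transposition, and $u^A=e^{(\ln u)A}$. Let $\pi_s,\pi_f$ be the slow and fast spectral projections of $\Gamma$. Let $\lambda_*$ be the minimum of $1/2$ and the real parts of its eigenvalues.

**Resonances.** A slow eigenvalue of $\Gamma$ is *primitive* if it is not a sum of two or more eigenvalues, repetitions allowed. The matrix $\Gamma$, or the algorithm, is *nonresonant* if every slow eigenvalue is primitive and has a one-dimensional eigenspace.

**The drift acting on polynomials.** Fix an *admissible* degree $D$, meaning $(D+1)\lambda_*>1/2$. Let $\mathcal P$ be the space of real polynomials of degree at most $D$, complexified when we discuss eigenvalues. Write $\|p\|$ for the Euclidean norm of the coefficients, and $\partial p=\nabla p(\Theta)$, a row vector. Let $Lp$ be the Taylor polynomial of degree $D$ at $\Theta$ of $-\gamma^{-1}\nabla p\cdot h$. Then
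$$\partial(Lp)=(\partial p)\Gamma.\tag{2}$$

The operator $L$ is a derivation for the truncated product and is block triangular for the degree in $x-\Theta$. Its eigenvalues in degree $l$ are the sums of $l$ eigenvalues of $\Gamma$. Denote its generalized eigenspaces by $\mathcal P_\mu$. By (2), $\partial$ maps $\mathcal P_\mu$ onto the generalized left $\mu$-eigenspace of $\Gamma$, and it is injective there if $\mu$ is primitive.

The drift is *diagonalizable* if $L=\mu I$ on $\mathcal P_\mu$ for every slow $\mu$. This does not depend on $D$, since degrees above $D$ contribute only fast eigenvalues. It holds if $h$ is affine and $\Gamma$ is diagonalizable.

**Reflection.** Let $V$ be a space of row vectors with $V\Gamma\subset V$ and $V\pi_f=0$. Let the rows of $U$ form a basis of $V$, define $\Lambda$ by $U\Gamma=\Lambda U$, and put
$$C=\int_0^\infty e^{t(\Lambda-\frac12)}U\Sigma U'e^{t(\Lambda'-\frac12)}dt,\qquad \Gamma_V=\Gamma+\Sigma U'C^{-1}U.\tag{3}$$
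The matrix $\Gamma_V$ does not depend on the basis, and $\Gamma_{\{0\}}=\Gamma$. Differentiating the integrand gives
$$U\Sigma U'=(\tfrac12-\Lambda)C+C(\tfrac12-\Lambda').\tag{4}$$
Hence $U\Gamma_V=C(I-\Lambda')C^{-1}U$, while $\Gamma_V=\Gamma$ on $\ker U$. So *passing from $\Gamma$ to $\Gamma_V$ replaces each eigenvalue $\lambda$ of $\Lambda$ by $1-\lambda$ and keeps the others*, with multiplicities.

**The hidden space.** A polynomial $p$ is *quiet* if $p(Z_n)=O(n^{-1/2+\epsilon})$ for every $\epsilon>0$. From now on $V$ is the random space
$$V=\{(\partial p)\pi_s:\ p\text{ is quiet}\}.$$

### 1.5 Aim and Organization of the Paper

We show that least squares finds $\Gamma_V$ in place of $\Gamma$, compute the reflected eigenvalues, and give conditions under which no estimator can avoid the reflection. Section 2 states the results and Section 3 applies them to urns. Section 4 contains the lemmas, and Sections 5 and 6 the proofs. Examples and a discussion follow.

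## 2 Main Results

Let $\theta_n=|Z_n-Z_{\lfloor n/2\rfloor}|$. Put $D_n=\lceil\ln n/\ln(1/\theta_n)\rceil$ if $0<\theta_n<1$, and $D_n=1$ otherwise. Let $\hat h_n$ minimize
$$\sum_{k<n}|X_{k+1}-p(Z_k)|^2+\|p\|^2$$
over polynomial maps $p:\mathbb R^d\to\mathbb R^d$ of degree at most $D_n$. Our estimator is
$$\hat\Gamma_n=-\frac n{\gamma_n}\nabla\hat h_n(Z_n).$$
It uses no knowledge of $h$, $\Theta$, $\gamma$ or $\Sigma$.

**Theorem 1.** *Assume (A1)–(A3). Then $V\Gamma\subset V$ almost surely on $\Omega_0$, and $\hat\Gamma_n\to\Gamma_V$ in probability on $\Omega_0$.*

**Theorem 2.** *Assume (A1)–(A3). The following hold almost surely on $\Omega_0$.*

1. *If $\Gamma$ is nonresonant, then $V=\{0\}$. Thus $\hat\Gamma_n$ is consistent.*
2. *If $h$ is diagonalizable, the slow eigenvalues of $\Gamma_V$ are the primitive eigenvalues of $\Gamma$, each counted once. Their further copies, and all other slow eigenvalues, are reflected.*
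3. *If $h$ is affine and $\Gamma$ is resonant, then $V\ne\{0\}$.*
4. *If $d=2$, then $V\neq\{0\}$ if and only if $\Gamma$ is resonant and $h$ is diagonalizable. Explicitly, either $\Gamma=\lambda I$ with $\lambda<1/2$, or the eigenvalues are $\lambda$ and $m\lambda<1/2$ for an integer $m\ge2$ and $b=0$ in the Poincaré–Dulac normal form*
$$\dot z_1=-\lambda z_1,\qquad \dot z_2=-m\lambda z_2-bz_1^m.$$

To compare all estimators we must specify the law of the noise. Call the algorithm *Markov* if:

- $Z_1$ and $\gamma_n=n+O(1)$ are deterministic, and $r_n=0$;
- given the past, $X_{n+1}$ has law $\nu(Z_n,\cdot)$, where the laws $\nu(x,\cdot)$ are all carried by a fixed ball, or are all Gaussian with covariance $\Sigma$;
- $\Psi(x,\eta)=\ln\int e^{\eta'\xi}\nu(x,d\xi)$ is smooth near $(\Theta,0)$.

Let $\Lambda$ be a real $r\times r$ matrix with slow spectrum, $r\ge1$, and put
$$\mathcal A_\Lambda=\{F\in\mathcal P^r:\ LF=\Lambda F,\ \operatorname{rank}\partial F=r\}.$$
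This is an open subset of a vector space. Let $E_\Lambda$ be the event that $Z_n\to\Theta$ and some $F\in\mathcal A_\Lambda$ has quiet components.

For $F\in\mathcal A_\Lambda$ take $U=\partial F$ in (3), and call the resulting matrix $\Gamma_F$. Choose $\eta_F(x)$ continuous in $(F,x)$ and smooth near $\mathcal A_\Lambda\times\{\Theta\}$, with
$$\eta_F(x)=-U'C^{-1}F(x)+O(|x-\Theta|\,|F(x)|)\quad\text{as }x\to\Theta,\tag{5}$$
locally uniformly in $F$. The error term may be taken to be zero.

The *mirror image* indexed by $F$ is the Markov algorithm with the same start and steps, and with kernel
$$\nu_F(x,d\xi)=e^{\eta_F(x)'\xi-\Psi(x,\eta_F(x))}\nu(x,d\xi).$$
Its drift is $\nabla_\eta\Psi(x,\eta_F(x))$, so it satisfies (A1)–(A3) with $\Gamma_F$ in place of $\Gamma$. Let $\mathbb P_F$ be the law of its whole trajectory, and $\mathbb P$ that of the original algorithm.

**Theorem 3.** *Consider a Markov algorithm satisfying (A1)–(A3), with $\mathbb P(E_\Lambda)>0$. For every probability $\rho$ on $\mathcal A_\Lambda$ with positive continuous density,*
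$$\mathbb P(\,\cdot\cap E_\Lambda)\ \ll\ \int\mathbb P_F\,\rho(dF).$$
*Consequently, no estimator of $\Gamma$, or even of its trace, is consistent both for the algorithm and for all these mirror images.*

**Corollary 1.** *Consider a Markov algorithm satisfying (A1)–(A3), with $\mathbb P(\Omega_0)>0$.*

1. *If $\Gamma$ is resonant and $h$ is affine or diagonalizable, then $E_\Lambda=\Omega_0$ almost surely for some $\Lambda$.*
2. *If $h$ is diagonalizable, every estimator that is consistent for all nonresonant Markov algorithms satisfying (A1)–(A3) tends to $\Gamma_V$ in probability on $\Omega_0$.*
3. *If $d=2$, either $\hat\Gamma_n$ is consistent, or no estimator is consistent both for this algorithm and for all those nonresonant ones.*

## 3 Application to Urn Models

An urn contains $T_n$ balls of $d+1$ colors. The vector of proportions $Z_n$ lies in an affine hyperplane, which we identify with $\mathbb R^d$. Only the successive compositions are observed.

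In a *multiple drawing urn* [LMS18], a sample of fixed size is drawn, with or without replacement, and put back. A vector $\Delta_{n+1}$ is then added to the composition, with a law that depends only on the sample. We assume that the urn is tenable, that $\Delta_{n+1}$ is bounded, and that the sum $t_{n+1}$ of its coordinates is at least one. No balance is required.

Let $\mathbb E_x$ refer to sampling with replacement from proportions $x$. Put $h(x)=\mathbb E_x(\Delta-tx)$. At a zero $\Theta$ of $h$, put $\gamma=\mathbb E_\Theta t$ and $\Sigma=\operatorname{Cov}_\Theta(\Delta-t\Theta)$.

In a *one-ball urn*, a single ball is added at each step, of color $i$ with probability $\varphi_i(Z_n)$, where $\varphi$ is smooth. Here $h(x)=\varphi(x)-x$.

**Theorem 4.** *Let $\Theta$ be an interior zero of $h$ at which (A2) holds.*

1. *Theorems 1 and 2 hold for a multiple drawing urn, with $\gamma_n=T_n$, if $\Sigma$ is positive definite.*
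2. *Theorems 1–3 and Corollary 1 hold for a one-ball urn, with $\gamma_n=T_n+1$. In Corollary 1, consistency need only be required for nonresonant one-ball urns.*

The obstruction can persist when the rule is known to be linear. The urn with column-stochastic matrix $R$ is the one-ball urn with $\varphi(x)=Rx$.

**Theorem 5.** *Take three colors, a fixed initial composition, and $1/2<a<3/4$. For a unit vector $u$ with zero sum, put*
$$R=aI+\tfrac{1-a}{3}\mathbf 1\mathbf 1',\qquad R_u=R-(2a-1)uu'.$$
*These are positive stochastic matrices, with eigenvalues $1,a,a$ and $1,a,1-a$. The law of the urn with matrix $R$ is absolutely continuous with respect to that of the urn with matrix $R_u$, where $u$ is chosen uniformly once at the start. Hence the number of eigenvalues with real part above $1/2$ cannot be estimated consistently over three-color urns with positive stochastic matrices.*

## 4 Preliminaries

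Dividing $\gamma_n,h,Y_n,r_n$ by $\gamma$ changes neither $\hat\Gamma_n$ nor $\Gamma_V$, so we take $\gamma=1$. Pathwise bounds $O(\cdot)$ hold almost surely on $\Omega_0$, with possibly random constants. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ also refer to $\Omega_0$. The number $\epsilon>0$ is arbitrary, and $\delta>0$ is a small constant that may be decreased.

By (A3), the Borel–Cantelli lemma and Burkholder's inequality,
$$Y_k=O(k^\epsilon),\qquad M_k:=\sum_{j<k}Y_{j+1}=O(k^{1/2+\epsilon}).$$
If $H_j$ is $\mathcal F_j$-measurable and $H_j=O(j^{-\beta})$ with $\beta>1/2$, then
$$\sum_{j\ge k}H_jY_{j+1}=O(k^{1/2-\beta+\epsilon}).\tag{6}$$
Indeed $\sum j^{\beta-1/2-\epsilon}H_jY_{j+1}$ converges where its bracket is finite, and Abel summation gives (6).

**Lemma 1.** *We have $Z_k-\Theta=O(k^{-\lambda_*+\epsilon})$. For the steps, this requires only $\gamma_k/k\to1$.*

*Proof.* Put $u_k=Z_k-\Theta+\sum_{j\ge k}Y_{j+1}/\gamma_j$. By (1) and (6),
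$$u_{k+1}=\Big(I-\frac{\Gamma+o(1)}k\Big)u_k+O(k^{-3/2+\epsilon}).$$
In a suitable Euclidean norm, the matrix on the right eventually has norm at most $1-(\lambda_*-2\epsilon)/k$. Iteration gives $u_k=O(k^{-\lambda_*+2\epsilon})$. ∎

In particular, truncating a smooth function at degree $D$ changes its value at $Z_k$ by $O(k^{-1/2-\delta})$. So $V$ can be computed from the quiet elements of $\mathcal P$.

The next process uses past noise in the fast directions and future noise in the slow ones:
$$y_k=\sum_{j\ge1}g_{kj}Y_{j+1},\qquad g_{kj}=\frac1j\Big(\frac jk\Big)^{\Gamma}\big(\pi_f\mathbf 1_{j<k}-\pi_s\mathbf 1_{j\ge k}\big).$$
It satisfies $y_{k+1}=(k/(k+1))^\Gamma(y_k+Y_{k+1}/k)$. Define the positive definite matrix
$$S=\int_0^\infty\Big(e^{-t(\Gamma-\frac12)}\pi_f\Sigma\pi_f'e^{-t(\Gamma'-\frac12)}+e^{t(\Gamma-\frac12)}\pi_s\Sigma\pi_s'e^{t(\Gamma'-\frac12)}\Big)dt.$$

**Lemma 2.** *The sequence $\sqrt k\,y_k$ is bounded in every $L^q$, and $y_k=O(k^{-1/2+\epsilon})$. For deterministic $a_k$, $\mathbb E|\sum a_ky_k|^2\le K\sum a_k^2$. Moreover*
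$$\frac1{\ln n}\sum_{k<n}y_ky_k'=S+o_{\mathbb P}(1),\qquad \frac1{\ln n}\sum_{k<n}Y_{k+1}y_k'=-\Sigma\pi_s'+o_{\mathbb P}(1).\tag{7}$$

*Proof.* By (A2), $|g_{kj}|\le K(kj)^{-1/2}e^{-\delta|\ln(j/k)|}$. Hence $\sum_j|g_{kj}|^2\le K/k$, and Burkholder's inequality and Borel–Cantelli give the first two claims. Schur's test with weights $j^{-1/2}$ shows that $(|g_{kj}|)$ is bounded on $\ell^2$, which gives the third.

The entries of the two sums in (7) are quadratic forms in the coordinates of the noise. By the bounds just obtained, their coefficient matrices have Hilbert–Schmidt norm $O(\sqrt{\ln n})$. Split each form into its two triangular parts and its diagonal, and center the diagonal terms conditionally. By martingale orthogonality and (A3), each of these three pieces has second moment $O(\ln n)$. Up to $O_{\mathbb P}(\sqrt{\ln n})$, the sums therefore equal
$$\sum_{k<n}\sum_jg_{kj}\Sigma_jg_{kj}'\qquad\text{and}\qquad-\sum_{k<n}\frac1k\Sigma_k\pi_s'.$$
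On $\Omega_0$, dominated convergence of Riemann sums gives
$$k\sum_jg_{kj}\Sigma_jg_{kj}'\to S,\tag{8}$$
and (7) follows. ∎

Put $s_k=\exp\sum_{j<k}1/\gamma_j$. By (A1), $s_k=\alpha k(1+O(k^{-\delta}))$ for a random $\alpha>0$.

**Lemma 3.** *On $\Omega_0$ there is a random linear form $W$ on $\mathcal P$, vanishing on $\mathcal P_\mu$ for fast $\mu$, such that with $f_p(u)=W(u^{-L}p)$,*
$$p(Z_k)=f_p(s_k)+(\partial p)y_k+e_k(p),\qquad e_k(p)=O(k^{-1/2-\delta})\|p\|.\tag{9}$$
*Moreover $\sum_ke_k(p)Y_{k+1}$ converges for every $p\in\mathcal P$.*

*Proof.* Let $\Phi$ be the column vector formed by a basis of $\mathcal P$. Write $L\Phi=A\Phi$ and $B=\partial\Phi$, so that $AB=B\Gamma$. Taylor's formula and Lemma 1 give
$$\Phi(Z_{k+1})=e^{-A/\gamma_k}\Phi(Z_k)+\gamma_k^{-1}\nabla\Phi(Z_k)Y_{k+1}+O(k^{-3/2-\delta}).\tag{10}$$
By the recursion for $y_k$ and (A1), $v_k=\Phi(Z_k)-By_k$ satisfies
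$$v_{k+1}=e^{-A/\gamma_k}v_k+H_kY_{k+1}+O(k^{-3/2-\delta}),\tag{11}$$
where $H_k=\gamma_k^{-1}\nabla\Phi(Z_k)-B/k=O(k^{-1-2\delta})$ is $\mathcal F_k$-measurable.

Put $\tilde v_k=v_k+\sum_{j\ge k}H_jY_{j+1}$. By (6), $\tilde v_k-v_k=O(k^{-1/2-\delta})$ and
$$s_{k+1}^A\tilde v_{k+1}-s_k^A\tilde v_k=s_{k+1}^A\beta_k,\qquad\beta_k=O(k^{-3/2-\delta}).$$
Take $\delta$ so small that no eigenvalue of $A$ has real part in $(1/2,1/2+2\delta]$.

On the spectral subspace with real parts at most $1/2$, these increments are summable. There $s_k^A\tilde v_k$ has a limit $w$, and
$$\tilde v_k-s_k^{-A}w=-\sum_{j\ge k}(s_{j+1}/s_k)^A\beta_j=O(k^{-1/2-\delta}).$$
On the complementary spectral subspace,
$$\tilde v_k=s_k^{-A}\tilde v_1+\sum_{j<k}(s_{j+1}/s_k)^A\beta_j=O(k^{-1/2-\delta}).$$
This proves (9), with $W(\Phi)=w$.

By (11), $e_k=e_k(\Phi)$ satisfies $e_{k+1}-e_k=H_kY_{k+1}+O(k^{-3/2-\delta})$. Since $e_k$ is not adapted, we sum by parts:
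$$\sum_{k<n}e_kY_{k+1}'=e_nM_n'-\sum_{k<n}\Big(H_kY_{k+1}M_k'+H_kY_{k+1}Y_{k+1}'+O(k^{-1-\delta+\epsilon})\Big).$$
The boundary term tends to zero. The first series on the right converges by (6), and the other two converge absolutely. ∎

**Lemma 4.** *Let $\phi$ be a deterministic eigenfunction of $L$ with slow eigenvalue and $\partial\phi\ne0$. Then $W(\phi)\ne0$ almost surely on $\Omega_0$.*

*Proof.* Let $E=\Omega_0\cap\{W(\phi)=0\}$, and choose $E_k\in\mathcal F_k$ with $\mathbb P(E\triangle E_k)\to0$. Put $x_k=\sqrt k\,\phi(Z_k)$ and $\zeta_k=\sqrt k\,(\partial\phi)y_k$. On $E$, (9) gives $x_k-\zeta_k\to0$.

The variables $\zeta_k$ are bounded in $L^4$. Since $(\partial\phi)\pi_f=0$, they satisfy $\mathbb E(\zeta_k\mid\mathcal F_k)=0$. Therefore
$$0=\mathbb E\Big(\mathbf 1_{E_k}\frac{\bar x_k\zeta_k}{1+|x_k|}\Big)=\mathbb E\Big(\mathbf 1_E\frac{|\zeta_k|^2}{1+|\zeta_k|}\Big)+o(1).$$
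So $\zeta_k\to0$ in probability on $E$, and $\mathbb E(\mathbf 1_{E_k}|\zeta_k|^2)\to0$. By martingale orthogonality and (8), this expectation also tends to $\mathbb P(E)\,(\partial\phi)S\,\overline{\partial\phi}\,'$. Hence $\mathbb P(E)=0$. ∎

Let $\mathcal E$ be the space of real functions in the span of the $u^{-\mu}(\ln u)^j$, where $\mu$ is an eigenvalue of $L$ with $\operatorname{Re}\mu\le1/2$ and $0\le j<\dim\mathcal P$. It contains every $f_p$. Put $N_n(f)^2=\int_1^nf(u)^2du$.

**Lemma 5.** *Uniformly in $f\in\mathcal E$:*

*(a) $N_n(f)^2=O(1)\big(N_2(f)^2+\sum_{k<n}f(s_k)^2\big)$;*

*(b) $\big|\sum_{k<n}f(s_k)Y_{k+1}\big|+\big|\sum_{k<n}f(s_k)y_k\big|=O_{\mathbb P}(1)N_n(f)$;*

*(c) the coefficients of $f$ with $\operatorname{Re}\mu<1/2$ are $O(n^{-\delta})N_n(f)$.*

*Proof.* The space $\mathcal E$ is finite-dimensional and invariant under dilations, and no nonzero element vanishes on an interval. Put $\bar f(x)^2=x^{-1}\int_x^{2x}f^2$. Equivalence of norms gives, for each $M\ge1$ and all $x>0$,
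$$\sup_{x/M\le u\le Mx}\big(|f(u)|+u|\dot f(u)|\big)\le K_M\bar f(x).$$
It follows that $\sum_{k<n}\bar f(k)^2\le KN_{2n}(f)^2\le K'N_n(f)^2$ for $n\ge2$.

(a) As $x\to\infty$, $x^{-1}\sum_{x\le k<2x}g(s_k/x)^2\to\int_1^2g(\alpha u)^2du$ uniformly on the unit sphere of $\mathcal E$. Taking $g=f(x\,\cdot)$, we get
$$\int_x^{2x}f^2=O(1)\sum_{x\le k<2x}f(s_k)^2$$
for $x$ beyond a threshold independent of $f$. Sum over $x=n/2,n/4,\dots$, and bound the remaining initial integral by $O(1)N_2(f)^2$.

(b) For the first sum it suffices to let $f$ run over a deterministic $N_n$-orthonormal basis. Then $f(s_k)$ is $\mathcal F_k$-measurable and $\sum_{k<n}f(s_k)^2=O(1)$. Stop the martingale before this sum exceeds a large constant, and apply Chebyshev's inequality.

For the second sum, write $f(s_k)=f(\alpha k)+O(k^{-\delta})\bar f(k)$. The error contributes $O(1)N_n(f)$, because $\sum k^{-2\delta}|y_k|^2<\infty$. Also $N_n(f(\alpha\,\cdot))=O(1)N_n(f)$. Expand $f(\alpha\,\cdot)$ in the same basis and use the $L^2$ bound of Lemma 2.

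(c) Since $\int_{1/2}^1f(nu)^2du\le N_n(f)^2/n$, all coefficients of $f(n\,\cdot)$ are $O(n^{-1/2})N_n(f)$. Undoing the dilation multiplies those belonging to $\mu$ by $O(n^{\operatorname{Re}\mu+\epsilon})$. ∎

**Lemma 6.** *The space $\mathcal Q$ of quiet elements of $\mathcal P$ consists of the $p$ for which the coefficients of $f_p$ in Lemma 5(c) vanish. With $\mathcal Q_\mu=\{p\in\mathcal P_\mu:W(L^jp)=0\text{ for all }j\ge0\}$,*
$$V=\bigoplus_{\mu\text{ slow}}\partial\mathcal Q_\mu,\qquad\partial\mathcal Q=V\oplus\{v:v\pi_s=0\}.$$
*In particular $V\Gamma\subset V$.*

*Proof.* If these coefficients vanish, $p$ is quiet by (9). If $p$ is quiet, (9) and Lemma 5(a) give $N_n(f_p)=O(n^\epsilon)$, and the coefficients vanish by Lemma 5(c). Thus $\mathcal Q$ is the sum of the $\mathcal Q_\mu$ with $\mu$ slow and the $\mathcal P_\mu$ with $\operatorname{Re}\mu\ge1/2$. These spaces are $L$-invariant, and (2) and (A2) give the rest. ∎

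## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 1

We first replace $D_n$ by a fixed admissible $D$. Put $\|p\|_n^2=\|p\|^2+\sum_{k<n}p(Z_k)^2$. All estimates are uniform in $p\in\mathcal P$.

*Step 1: a lower bound for the norm.* By (9),
$$\sum_{k<n}\big(f_p(s_k)+(\partial p)y_k\big)^2=O(1)\|p\|_n^2.$$
Expand the square. By Lemma 5(b), the cross term is $O_{\mathbb P}(1)N_n(f_p)\|p\|$. Bound the two squares from below by Lemma 5(a) and (7), using $N_2(f_p)=O(1)\|p\|$. This gives
$$N_n(f_p)+\sqrt{\ln n}\,|\partial p|=O_{\mathbb P}(1)\|p\|_n.\tag{12}$$

*Step 2: the reflected drift.* Let $U,C$ correspond to $V$ as in (3); terms containing $U$ are absent if $V=\{0\}$. By Lemma 6 we can choose, measurably in $W$, a polynomial vector $F$ with $\partial F=U$ and $f_F=0$. Let $h_D$ be the Taylor polynomial of $h$ of degree $D$, and put
$$h^*=h_D-\Sigma U'C^{-1}F,\qquad Y_{k+1}^*=Y_{k+1}+\Sigma U'C^{-1}Uy_k.$$
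Then $\nabla h^*(\Theta)=-\Gamma_V$, and (9) gives
$$X_{k+1}-h^*(Z_k)=Y^*_{k+1}+O(k^{-1/2-\delta}).\tag{13}$$

We claim that
$$\Big|\sum_{k<n}p(Z_k)\big(X_{k+1}-h^*(Z_k)\big)\Big|=o_{\mathbb P}(\sqrt{\ln n})\,\|p\|_n.\tag{14}$$
The error in (13) is square summable, so it contributes $O(1)\|p\|_n$. In $\sum p(Z_k)Y^*_{k+1}$, insert the three terms of (9). The term $f_p$ contributes $O_{\mathbb P}(1)N_n(f_p)$ by Lemma 5(b). The term $e_k(p)$ contributes $O(1)\|p\|$ by Lemmas 2 and 3. By (7), the remaining term contributes
$$\ln n\,\big(\Xi+o_{\mathbb P}(1)\big)(\partial p)',\qquad\Xi=\Sigma\,(U'C^{-1}US-\pi_s').$$

Since $USU'=C$ and $U\pi_s=U$, we have $\Xi U'=0$. If $v\pi_s=0$, then $USv'=0$, so $\Xi v'=0$. By Lemma 6, the map $p\mapsto\Xi(\partial p)'$ vanishes on $\mathcal Q$. It is therefore a linear function of the coefficients in Lemma 5(c), and so it is $O(n^{-\delta})N_n(f_p)$. Together with (12), this proves (14).

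*Step 3: the normal equations.* Let $q$ be the $i$-th coordinate of $\hat h_n-h^*$. The normal equations, tested on $q$, read
$$\|q\|_n^2=\sum_{k<n}q(Z_k)\big(X_{k+1}-h^*(Z_k)\big)_i-\langle h_i^*,q\rangle.$$
By (14), $\|q\|_n=o_{\mathbb P}(\sqrt{\ln n})$. Then (12) gives $\partial q=o_{\mathbb P}(1)$. By Lemma 1,
$$\nabla\hat h_n(Z_n)-\nabla\hat h_n(\Theta)=O(n^{-\delta})\|\hat h_n\|=o_{\mathbb P}(1).$$
So the estimator of degree $D$ tends to $\Gamma_V$, which does not depend on $D$.

*Step 4: the degree.* It remains to show that $D_n$ eventually lies in a fixed finite set of admissible degrees. By Lemma 1, eventually $D_n\le\lceil2/\lambda_*\rceil$. If $\lambda_*=1/2$, every degree $D\ge1$ is admissible.

Otherwise an eigenvalue $\lambda$ with real part $\lambda_*$ is primitive, so it has an eigenfunction $\phi$ with $\partial\phi\ne0$. Lemmas 3 and 4 give $\phi(Z_n)\sim W(\phi)(\alpha n)^{-\lambda}$ with $W(\phi)\ne0$. Since $2^\lambda\ne1$ and $\phi$ is locally Lipschitz, $\liminf n^{\lambda_*}\theta_n>0$. Hence eventually $D_n\ge1/(2\lambda_*)$. ∎

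### 5.2 Proof of Theorem 2

Every primitive eigenvalue has an eigenfunction $\phi$ with $\partial\phi\ne0$, and then $W(\phi)\ne0$ by Lemma 4. By induction on the real part, a slow eigenvalue $\lambda$ that is not primitive is a sum of at least two primitive ones. Let $\psi_\lambda$ be the truncated product of their eigenfunctions.

For any eigenfunction $\phi$ with slow eigenvalue $\mu$, (9) gives $W(\phi)=\lim s_k^\mu\phi(Z_k)$. So $W(\psi_\lambda)$ is the product of the values of $W$ on the factors, and
$$L\psi_\lambda=\lambda\psi_\lambda,\qquad\partial\psi_\lambda=0,\qquad W(\psi_\lambda)\ne0.\tag{15}$$

*Part 1.* Let $\lambda$ be a slow eigenvalue of $\Gamma$. Since $\partial$ is injective on $\mathcal P_\lambda$, this space has only one eigenfunction $\phi$ up to scalars. A nonzero invariant subspace $\mathcal Q_\lambda$ would contain $\phi$, contradicting $W(\phi)\ne0$. Lemma 6 gives $V=\{0\}$.

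*Part 2.* Here $\mathcal Q_\lambda=\mathcal P_\lambda\cap\ker W$. If $\lambda$ is primitive, $\partial\mathcal Q_\lambda$ is a hyperplane of the left $\lambda$-eigenspace. If it is not, (15) lets us make any element of $\mathcal P_\lambda$ quiet, without changing its gradient, by subtracting a multiple of $\psi_\lambda$. Then $\partial\mathcal Q_\lambda$ is the whole eigenspace. The claim follows from the spectrum of $\Gamma_V$ found after (4).

*Part 3.* Each left eigenvector $v$ gives an eigenfunction $v(x-\Theta)$. If a slow $\lambda$ has two independent eigenvectors, $W$ vanishes on a nonzero combination of the corresponding eigenfunctions. If $\lambda$ is not primitive, correct one such eigenfunction by a multiple of $\psi_\lambda$. In both cases we obtain a quiet $\lambda$-eigenfunction with nonzero gradient.

*Part 4.* The only resonant matrices in dimension two are $\lambda I$ with $\lambda<1/2$, and those with real eigenvalues $\lambda$ and $m\lambda<1/2$, $m\ge2$.

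In the first case $\mathcal P_\lambda$ contains two eigenfunctions with independent gradients. Their truncated products form a basis of $\mathcal P$, so $h$ is diagonalizable and part 2 applies.

In the second case let $\phi_1$ span $\mathcal P_\lambda$, and let $\psi$ be the truncation of $\phi_1^m$. The space $\mathcal P_{m\lambda}$ has a basis $\psi,\phi_2$ with $\partial\phi_2\ne0$ and
$$L\phi_2=m\lambda\phi_2+b\psi.$$
The coordinates $(\phi_1,\phi_2)$ put the drift in the stated normal form up to order $D$. If $b=0$, products again show that $h$ is diagonalizable, and part 2 applies. If $b\neq0$, $h$ is not diagonalizable, and every nonzero invariant subspace of $\mathcal P_{m\lambda}$ contains $\psi$. Then $\mathcal Q_{m\lambda}=\mathcal Q_\lambda=\{0\}$, so $V=\{0\}$. ∎

### 5.3 Proof of Theorem 3

Put $\sigma=\operatorname{tr}(\frac12-\Lambda)>0$. The log-likelihood ratio of $\mathbb P_F$ to $\mathbb P$ at time $n$ is
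$$\ell_n(F)=\sum_{k<n}\big[\eta_F(Z_k)'X_{k+1}-\Psi(Z_k,\eta_F(Z_k))\big].$$
We show, under $\mathbb P$, that $e^{\ell_n}$ is of order $n^\sigma$ on a set whose prior mass is at least of order $n^{-\sigma}$.

Cover $\mathcal A_\Lambda$ by the interiors of countably many closed balls contained in it, and fix one of them, $\mathcal B$. Write $F_k=F(Z_k)$, $J=C^{-1}$ and $G_k(F)=\frac k2F_k'JF_k$. Fix $\delta\le1/4$ such that (10) holds and $Z_k-\Theta=O(k^{-\delta})$, and put $\epsilon=\delta/10$.

*Step 1: the likelihood ratio.* Given $k_1$, call $F\in\mathcal B$ *$n$-close* if $|F_k|\le k^{-1/2+\epsilon}$ for $k_1\le k\le n$. We claim that almost surely on $\Omega_0$, for every $k_1$,
$$\ell_n(F)=\sigma\ln n-G_n(F)+O(1)\tag{16}$$
uniformly in $n$ and in $n$-close $F$.

By (10),
$$F_{k+1}-F_k=\frac1k\big(-\Lambda F_k+\nabla F(Z_k)Y_{k+1}\big)+O(k^{-3/2-\delta}).$$
For $n$-close $F$ and $k_1\le k<n$, this gives
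$$G_{k+1}-G_k=F_k'J(\tfrac12-\Lambda)F_k+F_k'J\nabla F(Z_k)Y_{k+1}+\frac{Y_{k+1}'U'JUY_{k+1}}{2k}+O(k^{-1-\delta/2}).$$
Expanding $\Psi$ to second order in $\eta$ and using (5), we get
$$\ell_{k+1}-\ell_k=\eta_F(Z_k)'Y_{k+1}-\tfrac12F_k'JU\Sigma U'JF_k+O(k^{-1-\delta/2}).$$
By (4), the terms quadratic in $F_k$ cancel when we add. The increment of $\ell+G$ is thus
$$\frac{Y_{k+1}'U'JUY_{k+1}}{2k}+b_k(F)'Y_{k+1}+O(k^{-1-\delta/2}),$$
where
$$b_k(F)=\eta_F(Z_k)+\nabla F(Z_k)'JF_k=O(|Z_k-\Theta|\,|F_k|).$$

Since $\Sigma_k-\Sigma=O(k^{-\delta})$, the series $\sum k^{-1}(Y_{k+1}Y_{k+1}'-\Sigma)$ converges. By (4), $\frac12\operatorname{tr}(JU\Sigma U')=\sigma$. So the first terms sum to $\sigma\ln n+O(1)$.

For the second terms, let $N$ be a power of two, and take an $N^{-3}$-net of $\mathcal B$ of size polynomial in $N$. For each net point $\tilde F$ consider the martingale
$$\sum_{N\le k<l}b_k(\tilde F)'Y_{k+1}\,\mathbf 1\{|b_k(\tilde F)|\le N^{-1/2-\delta/2}\},\qquad N\le l\le2N.$$
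By the inequalities of Burkholder and Doob, its maximum modulus exceeds $N^{-\delta/4}$ with probability $O(N^{-q})$ for every $q$. By Borel–Cantelli, for large $N$ this happens at no net point.

For large $k$, the functions $b_k$ are uniformly Lipschitz on $\mathcal B$. Let $F$ be $n$-close and let $\tilde F$ be a nearest net point. For large $N$, all indicators with $k<n$ equal one. The sum of $b_k(F)'Y_{k+1}$ over $N\le k<\min(2N,n)$ is then $O(N^{-\delta/4})$, which is summable over powers of two. The finitely many initial increments are bounded on $\mathcal B$ by continuity. This proves (16).

*Step 2: the prior mass.* For $F\in\mathcal A_\Lambda$, (9) reads
$$F_k=s_k^{-\Lambda}W(F)+Uy_k+O(k^{-1/2-\delta}).$$
Let $\mathcal B_n=\{F\in\mathcal B:|n^{1/2-\Lambda}W(F)|\le1\}$. The matrices $(k/n)^{1/2-\Lambda}$, $k\le n$, are bounded. Hence $F_k=O(k^{-1/2}+|y_k|)$ uniformly for $F\in\mathcal B_n$ and $k\le n$. So every such $F$ is $n$-close, with $k_1$ independent of $n$ and $F$, and $G_n(F)=O(1+n|y_n|^2)$.

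Suppose that a quiet $F^0$ lies in the interior of $\mathcal B$, so that $W(F^0)=0$. Choose a ball $\mathcal B^0$ centered at zero with $F^0+2\mathcal B^0\subset\mathcal B$. The ellipsoid $\{w\in\mathbb R^r:|n^{1/2-\Lambda}w|\le1/2\}$ has bounded diameter and volume proportional to $n^{-\sigma}$. By a maximal packing argument, $O(n^\sigma)$ of its translates cover $W(\mathcal B^0)$.

One of these translates has a preimage $\mathcal H$ in $\mathcal B^0$ of Lebesgue measure at least $cn^{-\sigma}$. For any $F^1\in\mathcal H$, we have $F^0+\mathcal H-F^1\subset\mathcal B_n$. Thus $\rho(\mathcal B_n)\ge c'n^{-\sigma}$.

*Step 3: conclusion.* On $\mathcal F_n$, the mixture $\bar{\mathbb P}=\int\mathbb P_F\,\rho(dF)$ has density $\mathcal L_n=\int e^{\ell_n(F)}\rho(dF)$. Steps 1 and 2 give, almost surely on $E_\Lambda$,
$$\mathcal L_n\ge c\exp(-Kn|y_n|^2)\qquad\text{for all }n,$$
with random $c,K\in(0,\infty)$. By Fatou's lemma, $\liminf n|y_n|^2<\infty$. So the limit $\mathcal L_\infty$ of this nonnegative martingale is positive on $E_\Lambda$. The Lebesgue decomposition gives $\bar{\mathbb P}(A)\ge\mathbb E(\mathcal L_\infty\mathbf 1_A)$ for every event $A$, which proves absolute continuity.

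Finally, $\operatorname{tr}\Gamma_F=\operatorname{tr}\Gamma+2\sigma$ for every $F$. An estimator of the trace that is consistent for all mirror images tends to this value in $\bar{\mathbb P}$-probability on $\Omega_0$, by dominated convergence. It therefore does so in $\mathbb P$-probability on $E_\Lambda$, and is not consistent under $\mathbb P$. ∎

### 5.4 Proof of Corollary 1

Let $h$ be diagonalizable and $\Gamma$ resonant. Choose $\Lambda$ real and diagonalizable over $\mathbb C$, with the reflected eigenvalues of Theorem 2(2) as its spectrum. The operator $L$ is semisimple on the real part of $\bigoplus_{\mu\text{ slow}}\mathcal Q_\mu$, so $\ker\partial$ has an invariant complement there. On this complement $L$ is similar to $\Lambda$. A suitable basis of it is a quiet element of $\mathcal A_\Lambda$, so $E_\Lambda=\Omega_0$ almost surely.

If $h$ is affine, use the quiet eigenfunction from the proof of Theorem 2(3). For nonreal $\lambda$, take its real and imaginary parts, with $r=2$. For real $\lambda$, take one of these parts with nonzero gradient. This proves part 1.

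In part 2 we may assume that $\Gamma$ is resonant. With the first choice of $\Lambda$, the slow eigenvalues of every $\Gamma_F$ are simple and primitive. So all mirror images are nonresonant. Both the given estimator and $\hat\Gamma_n$ are consistent for them, and their difference tends to zero in $\bar{\mathbb P}$-probability on $\Omega_0$. By Theorem 3 the same holds under $\mathbb P$, and Theorem 1 concludes.

Part 3 follows from part 2, Theorem 1 and Theorem 2(4). ∎

## 6 Proofs of Theorems 4 and 5

### 6.1 Proof of Theorem 4

For a multiple drawing urn,
$$X_{n+1}=\frac{T_n}{T_{n+1}}(\Delta_{n+1}-t_{n+1}Z_n).$$
Let $Y_{n+1}$ be $\Delta_{n+1}-t_{n+1}Z_n$ minus its conditional mean. The two sampling laws differ by $O(1/n)$, so $r_n=O(1/n)$ and (A3) holds. Moreover
$$T_n=\sum_{k<n}\mathbb E_{Z_k}t+O(n^{1/2+\epsilon}).$$
This first gives $T_n/n\to\gamma$ on $\Omega_0$. Lemma 1 then applies, and the same formula gives $T_n=\gamma n+O(n^{1-\lambda_*+\epsilon})$. So (A1) holds.

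For a one-ball urn, $X_{n+1}=\mathbf e_i-Z_n$ with probability $\varphi_i(Z_n)$. This is a Markov algorithm, and $\Sigma=\operatorname{diag}(\Theta)-\Theta\Theta'$ is positive definite on vectors with zero sum. Take the error in (5) to be zero. A mirror image then adds color $i$ with probability proportional to $\varphi_i(x)e^{\eta_F(x)_i}$, so it is again a one-ball urn. ∎

### 6.2 Proof of Theorem 5

We have $u_i^2\le2/3$ and $u_iu_j\le1/6$ for $i\ne j$, so $R_u$ is positive for $a<3/4$. All these urns converge almost surely to $\Theta=\mathbf 1/3$, by the strong law for irreducible urns [Jan04].

For the matrix $R$, on the plane of vectors with zero sum, $\Gamma=(1-a)I$ and $\Sigma=I/3$. With $\Lambda=(1-a)$, the set $\mathcal A_\Lambda$ consists of the nonzero linear forms in $x-\Theta$. One of them is killed by $W$, so $\mathbb P(E_\Lambda)=1$.

For $F$ proportional to $u'(x-\Theta)$, (3) gives
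$$U'C^{-1}F(x)=3(2a-1)uu'(x-\Theta).$$
Let $\eta_F(x)$ be the projection on the plane of the vector with coordinates $\ln\big((R_ux)_i/(Rx)_i\big)$. Since $R_ux=Rx-(2a-1)uu'(x-\Theta)$, condition (5) holds, and the mirror image is the urn with matrix $R_u$. Apply Theorem 3 with $\rho$ Gaussian and rotation invariant.

The matrix $R$ has three eigenvalues above $1/2$, and every $R_u$ has two. The last claim follows as in Step 3 of Section 5.3. ∎

## 7 Examples

### 7.1 Ehrenfest Replacement

Take colors $0,\dots,N$, with $N\ge9$ not divisible by $4$. After drawing color $i$, add a ball of color $i-1$ with probability $i/N$, and of color $i+1$ otherwise. The eigenvalues of $\Gamma$ are $2j/N$ for $1\le j\le N$. They are simple, but only $2/N$ is primitive.

Every estimator that is consistent for nonresonant one-ball urns therefore finds exactly one slow eigenvalue, although there are $\lfloor N/4\rfloor$. For $2\le j<N/4$, it reports $1-2j/N$ in place of $2j/N$.

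### 7.2 Cyclic Urn

With $m$ colors, where $6\nmid m$, the eigenvalues of $\Gamma$ are the numbers $1-\omega$ with $\omega^m=1$ and $\omega\ne1$. They are simple and satisfy (A2). A resonance would give
$$l-1=\omega_1+\dots+\omega_l-\omega_0,\qquad l\ge2,$$
with every $1-\omega_i$ slow. Each $\omega_i$ then has order at least $7$. It has at least four Galois conjugates, whose sum is $0$ or $\pm1$. Averaging over the Galois group gives $l-1\le(l+1)/4$, which is false. So these cyclic urns are nonresonant, and $\hat\Gamma_n$ is consistent.

### 7.3 Three Colors and Two Draws

Let $|c|\le1/30$, $v=(1,-1,0)'$ and
$$R=\frac1{30}\begin{pmatrix}25&1&4\\1&25&4\\4&4&22\end{pmatrix}.$$
Draw two colors $i,j$ with replacement, and add one ball with law $\frac12R(\mathbf e_i+\mathbf e_j)+c\,v_iv_j(1,1,-2)'$. In the coordinates $z_1=x_1-x_2$ and $z_2=x_1+x_2-2x_3$, the drift is
$$\big(-\tfrac15z_1,\ -\tfrac25z_2+6cz_1^2\big).$$
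This lies exactly on the boundary of the spectral condition of [LT]. By Theorems 1 and 2, the spectrum of $\hat\Gamma_n$ tends to $\{1/5,2/5\}$ for every $c\ne0$, and to $\{1/5,3/5\}$ for $c=0$. The nonlinear term is what makes the linear part recoverable.

## 8 Discussion

The reflection has a classical precedent outside (A2). Pólya's original urn has $\lambda=0$, and by de Finetti's theorem it is a mixture of independent sampling schemes, which have $\lambda=1$. Theorem 3 is a counterpart at a stable limit. What is randomized is the manifold $\{F=0\}$ along which the limit is approached.

Two cases remain open. We have not treated eigenvalues of $\Gamma$ with real part $1/2$. Also, for $d\ge3$, Theorem 1 covers every smooth drift, but Theorem 3 needs a quiet solution of $LF=\Lambda F$ with full-rank gradient. If $V\ne\{0\}$ and no such solution exists, least squares is inconsistent, and we have not decided whether another estimator can succeed.
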